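# The Optimal Error of Combination Distillation for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled dataset is useful for continual learning only if it can replace the original data when new data are added. We determine, up to constant factors, how accurately this can be done for high-dimensional logistic regression. Suppose that $n$ Gaussian examples in dimension $d$ are distilled into $k$ weighted synthetic points, where $d^{p-1}\ll k\ll\min\{n,d^p\}$ for an integer $p\ge2$. If the added data move the model a distance $\rho$ in a typical direction, the optimal error is
$$\Theta\Big(\rho^{p}\sqrt{d/n}+\rho^{2p-1}\sqrt{d/k}\Big).$$
The first term comes from sampling noise that $k$ points cannot store. The second arises because the summary must itself be a dataset. An explicit construction attains this rate for each added dataset and each convex regularizer. For small shifts, one synthetic point can do the work of $d/\log n$ optimally chosen and reweighted real points. For shifts of constant size, tolerance $\varepsilon$ requires $\Theta(\min\{n,d/\varepsilon^2\})$ points, so no distillation method beats uniform subsampling by more than a constant factor.

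## 1 Introduction

Dataset distillation (DD) replaces a training set by a small synthetic one [21]. The synthetic set is meant to be reused, together with later data or under other hyperparameters. Two basic questions are how its accuracy in such uses depends on its size, and when it is better than a subset of the real data.

Izzo and Zou [9] formalized reuse with later data as *combination distillation* (CD). They showed that $d$ points give exact CD for linear regression, and argued that no exact compression exists for logistic regression. They asked how much compression becomes possible when some error is tolerated.

We answer this question for logistic regression with Gaussian features and any polynomial number of samples. The answer depends on how far the new data move the model. The paper makes three contributions:

- We give matching upper and lower bounds on the error, with no logarithmic factors. For small shifts, the error drops abruptly whenever $k$ passes an integer power of $d$.
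- We show that $O(d^{p-1})$ synthetic points with *positive* weights can reproduce $p$ derivatives of the loss while keeping the higher derivatives under control. For small shifts, subsets of the data need almost $d$ times as many points, or half of all the data, to be as accurate.
- We show that the advantage of synthesis disappears for shifts of constant size, even on typical data.

## 2 Related Work

Theoretical work on DD includes size bounds for kernel ridge regression [3, 17], an analysis of two-layer networks [11], and scaling laws over training configurations [16]. Li et al. [14] study unions of separately distilled sets under finitely many gradient steps. Mittal et al. [19] compare distilled sets with coresets empirically. Our error measure is a form of the gradient matching objective of [24].

The closest works after [9] are the following. Jung et al. [10] build synthetic memories for continual logistic regression by matching Hessians, refining the quadratic penalties of [12]. Polynomial summaries of the logistic loss appear in [8, 15]. Alvarez [2] characterizes the losses that admit an exact finite-dimensional memory, and proves a rate–distortion law for ridge regression. None of these determines the optimal error of a logistic dataset of a given size. The lower bounds of [4, 20] count bits on worst-case data. Counting bits cannot give our second term, which is caused by a population loss that has only $d$ parameters.

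Several of our tools are borrowed. Cubature from BCH codes and convolution is due to Kuperberg [13], and signed spherical designs of optimal size to Dillon [5]. We need a version with a small negative part. The trace–rank inequality is the one behind the Welch bound [23]. Counting sign patterns to limit approximation goes back to Warren [22], and to Maiorov [18] for ridge functions. We combine it with Dudley's random-test argument for packing numbers. Steps at integer powers of $d$ also occur for random feature models [7].

## 3 Notation & Formal Problem Statement

A dataset $\mathcal D$ is a finite list of points $x_i\in\mathbb R^d$ with labels $y_i\in[0,1]$ and weights $w_i\ge0$. Weights generalize the multiplicities of [9]. The loss is
$$L_{\mathcal D}(\theta)=\sum_i w_i\big(b(x_i\cdot\theta)-y_i\,x_i\cdot\theta\big),\qquad b(a)=\log(1+e^a).$$
We write $\theta(\mathcal D)$ for its minimizer and $\theta^R(\mathcal D)$ for the minimizer of $L_{\mathcal D}+R$. An error is infinite if a minimizer involved fails to exist or to be unique.

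The original dataset $\mathcal D_{\rm orig}$ has $n$ independent points of unit weight, with $x\sim N(0,I_d)$ and $y\mid x\sim\mathrm{Bernoulli}(b'(x\cdot\theta^*))$. The norm $\gamma=\|\theta^*\|>0$ is fixed. We let $d\to\infty$ with
$$n\asymp d^\alpha,\quad \alpha>1,\qquad r:=\sqrt{d/n},\qquad \rho\asymp d^{-\beta},\quad \rho\le1,\quad 0\le\beta\le(\alpha-1)/2.$$
Thus the shift $\rho$ ranges from the statistical error $r$ up to a constant. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, may depend on $\gamma$, on these scalings, and on a fixed integer $p$. The probability $0.99$ below can be replaced by any constant less than $1$.

**Definition 1.** *A dataset $\mathcal D_{\rm dist}$ is an* $(\varepsilon,\rho)$-CD *of $\mathcal D_{\rm orig}$ if $\|\theta(\mathcal D_{\rm dist}\cup\mathcal D)-\theta(\mathcal D_{\rm orig}\cup\mathcal D)\|\le\varepsilon$ for every $\mathcal D$ with $\|\theta(\mathcal D_{\rm orig}\cup\mathcal D)-\theta^*\|\le\rho$.*

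We also measure the error in a typical direction. Let
$$\operatorname{gap}(\theta)=\|\nabla L_{\rm dist}(\theta)-\nabla L_{\rm orig}(\theta)\|/n .$$
This is the combination error at $\theta$, in the following sense. Suppose $\|\theta-\theta^*\|\le4$ and $\operatorname{gap}(\theta)\le c$. Among all $\mathcal D$ for which training on $\mathcal D_{\rm dist}\cup\mathcal D$ returns $\theta$, the largest distance from $\theta$ to the correct model is $\asymp\operatorname{gap}(\theta)$ (Appendix A).

**Definition 2.** *The* mean error at shift $\rho$ *is $\mathcal E_\rho=\big(\mathbb E\operatorname{gap}(\theta^*+\sqrt{s/d}\,g)^2\big)^{1/2}$, where $s$ is uniform on $[0,\rho^2]$ and $g\sim N(0,I_d)$ is independent of $s$.*

## 4 Theoretical Results

Put
$$\varepsilon_p=\rho^p\sqrt{d/n}+\rho^{2p-1}\sqrt{d/k}.$$

**Theorem 1.** *Let $p\ge2$, $\alpha>p-1$ and $Cd^{p-1}\le k\le c\min\{n,d^p\}$. With probability at least $0.99$,*
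$$\inf_{|\mathcal D_{\rm dist}|\le k}\mathcal E_\rho\asymp\varepsilon_p .$$
*For $k\le d/2$, the infimum is $\asymp\rho$.*

The first regimes, for $k\ll n$, are as follows.

| Size | General $\rho$ | $\rho\asymp r$ | $\rho\asymp1$ |
|---|---|---|---|
| $k\le d/2$ | $\rho$ | $r$ | $1$ |
| $d\ll k\ll d^2$ | $\rho^2r+\rho^3\sqrt{d/k}$ | $r^3$ | $\sqrt{d/k}$ |
| $d^2\ll k\ll d^3$ | $\rho^3r+\rho^5\sqrt{d/k}$ | $r^4$ | $\sqrt{d/k}$ |

### 4.1 Constructing the Distillation

**Theorem 2.** *Let $p\ge2$, $\alpha>p-1$ and $Cd^{p-1}\le k\le n$. An explicit randomized procedure, which does not use the direction of $\theta^*$, returns at most $k$ points with the following properties.*

1. *With probability at least $0.99$, $\mathcal E_\rho\lesssim\varepsilon_p$.*
2. *Let $R:\mathbb R^d\to\mathbb R$ be convex and independent of the data and the procedure. With probability at least $0.99$, if $\|\theta^R(\mathcal D_{\rm orig})-\theta^*\|\le\rho$ then $\|\theta^R(\mathcal D_{\rm dist})-\theta^R(\mathcal D_{\rm orig})\|\lesssim\varepsilon_p$.*

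The function $R$ may be a regularizer, the loss of another dataset, or their sum. For example, adding $n$ fresh samples gives $\rho\asymp r$. In that case $O(d^{p-1})$ points reproduce full retraining to within $O((d/n)^{(p+1)/2})$.

The main difficulty is positivity. Decomposing a derivative tensor into points produces signed weights. We remove the signs using the fact that $\int_{\mathbb R} b^{(m)}=0$ for $m\ge3$. Because of it, points spread uniformly along a line parallel to the current model have a loss that is quadratic in the transverse direction. Such a line can absorb a signed perturbation, and its own contribution is cheap to compensate.

### 4.2 Impossibility Results

Our lower bound covers more than datasets. It allows signed weights, other loss functions, and an additional quadratic penalty as in [10, 12].

**Theorem 3.** *Let $p\ge2$ and $d\le k\le c\min\{n,d^p\}$. With probability at least $0.99$, every function*
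$$L_{\rm dist}(\theta)=\sum_{j=1}^k\varphi_j(u_j\cdot\theta)+(\text{a polynomial of degree at most }2)$$
*with Lipschitz $\varphi_j$ has $\mathcal E_\rho\gtrsim\varepsilon_p$.*

No bound is imposed on the Lipschitz constants, so the synthetic points and weights may be arbitrarily large.

**Corollary 4.** *Under the hypotheses of Theorem 3, with probability at least $0.99$ no dataset of size $k$ is a $(c\,\varepsilon_p,\rho)$-CD. For $0<\varepsilon\le c$, with probability at least $0.99$ the smallest $(\varepsilon,1)$-CD has size $\asymp\min\{n,d/\varepsilon^2\}$. A uniform subsample attains this size.*

For small shifts, in contrast, selecting real points is much weaker than synthesis.

**Theorem 5.** *Let $p\ge2$, $\alpha>p-1$ and $k\le\min\{n/2,\ d^p/\log n\}$. With probability at least $0.99$, every reweighted and relabeled subset of $k$ original points has $\mathcal E_\rho\gtrsim\rho^{p-1}r$.*

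At $\rho\asymp r$, these subsets have error $\gtrsim r^p$, while $O(d^{p-1})$ synthetic points have error $\lesssim r^{p+1}$.

## 5 Discussion

Two obstacles govern combination distillation. When $\rho^{p-1}\ll\sqrt{k/n}$, the error comes from sampling noise in the $(p+1)$st derivative of the loss. Adding points then gains at most a constant factor until $k$ reaches $d^p$ or $n$. For larger shifts, the error comes from the high rank of the $2p$th derivative of the population loss, and it decays at the subsampling rate $k^{-1/2}$. The benefit of distillation is therefore local to the models near which it was performed.

**Limitations & Future Work** The construction uses real weights and knowledge of the Gaussian feature distribution. For the worst-case error of Definition 1, our lower bound holds at every shift, but we match it only for $\rho\asymp1$. At smaller shifts the matching upper bound holds on average and for each fixed $\mathcal D$, and we do not claim it for all $\mathcal D$ simultaneously. We have not treated the transition windows $k\asymp d^p$, repeated distillation along a stream, or neural networks.

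## A Proofs Deferred from Section 4.1

"Whp" means with probability tending to $1$. "Negligible" means smaller than every fixed power of $1/d$. Let $\mathbb B$ be the ball of radius $5$ about $\theta^*$. We use two standard facts.

**(S)** Suppose a convex function is $\lambda$-strongly convex on the unit ball about $\theta$ and has a subgradient of norm $\epsilon<\lambda/2$ at $\theta$. Then it has a unique minimizer, which lies within $2\epsilon/\lambda$ of $\theta$.

**(C)** Let functions $f_\omega$ be indexed by a subset of $\mathbb R^{O(d)}$ of diameter $O(1)$, with one of them zero. Suppose $f_\omega-f_{\omega'}$ has $L^4$ norm $\lesssim\|\omega-\omega'\|$ and subexponential norm $\lesssim K\|\omega-\omega'\|$. Then whp all averages over $N$ samples are within $O(\sqrt{d/N}+Kd/N)$ of their expectations. This is Bernstein's inequality followed by chaining [6].

**Lemma 1.** *Whp, a sample $S$ of size $N\in[Cd,2n]$ satisfies:*

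1. *$\max_i|\|x_i\|^2/d-1|=o(1)$, and $\nabla^2L_S\preceq CNI$ everywhere;*
2. *$\nabla^2L_S\succeq cNI$ on $\mathbb B$, also after deleting any one point;*
3. *$\sup_{\mathbb B}\|\nabla L_S-\mathbb E\nabla L_S\|\lesssim\sqrt{Nd}$ and $\|\theta(S)-\theta^*\|\lesssim\sqrt{d/N}$.*

*Proof.* Part 1 is concentration of Gaussian vector and matrix norms.

For part 2, take a large constant $M$. For $\theta\in\mathbb B$ and unit $v$, the set $\{|x\cdot\theta|\le M,\ |x\cdot v|\ge1/2\}$ has probability at least $0.6$. These sets have VC dimension $O(d)$, so each contains at least $N/2$ sample points. Each such point contributes at least $b''(M)/4$ to $v^\top\nabla^2L_S(\theta)v$.

For part 3, apply (C) to $(b'(x\cdot\theta)-y)\,x\cdot v$. Then use $\mathbb E\nabla L_S(\theta^*)=0$ and (S). ∎

**Small blocks.** A *small block* of strength $h$ consists of the $d$ points $\lambda e_i$, with weights $8h/\lambda^2$ and labels $1/2+\lambda v_i$. Its loss is strictly convex, has Hessian $\preceq2hI$, and depends on $v$ only through the term $-8h\,v\cdot\theta$. Any bounded set of vectors $v$ is allowed once $\lambda$ is small. As $\lambda\to0$, the loss converges to $h\|\theta\|^2-8h\,v\cdot\theta$, up to a constant, in $C^2$ on bounded sets.

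We can now justify the interpretation of the gap in Section 3. If $\theta(\mathcal D_{\rm dist}\cup\mathcal D)=\theta$, the gradient of $L_{\rm orig}+L_{\mathcal D}$ at $\theta$ has norm $n\operatorname{gap}(\theta)$. The upper bound follows from (S). For the lower bound, let $\mathcal D$ be a small block of strength $1$ with gradient $-\nabla L_{\rm dist}(\theta)$ at $\theta$, and note that $\nabla(L_{\rm orig}+L_{\mathcal D})$ is $O(n)$-Lipschitz.

**Setup.** Split $\mathcal D_{\rm orig}$ into two halves, each of which will be distilled into at most $k/2$ points. Let $S$ be one half, of size $N$, and let $\theta_0$ be the model trained on the other half. Condition on $\theta_0$; whp $\|\theta_0-\theta^*\|\lesssim r$. Fix an integer $J\ge2p$. For $2\le j\le J$, define
$$T_j=\frac1N\sum_{i\in S}b^{(j)}(x_i\cdot\theta_0)x_i^{\otimes j}-\mathbb E\,b^{(j)}(x\cdot\theta_0)x^{\otimes j},\qquad |v|_S=\max\Big\{\|v\|,\ \max_{i\in S}\frac{|x_i\cdot v|}{\log d}\Big\}.$$
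All derivatives of $b$ of positive order are bounded.

**Lemma 2.** *Whp, for all vectors $v_l$,*
$$\|T_j(v_1,\dots,v_{j-1},\cdot)\|\lesssim r\prod_l|v_l|_S,\qquad \|T_j(v_1,\dots,v_{j-2},\cdot,\cdot)\|_{\rm op}\le r\log^Cd\,\prod_l|v_l|_S .$$

*Proof.* By homogeneity assume $|v_l|_S\le1$, and put unit vectors in the free slots. Clip each factor $x\cdot v_l$ to $[-\log d,\log d]$, leaving the free factors unclipped. This does not change the empirical average, and it changes the expectation negligibly. It therefore suffices to bound the clipped process over a product of Euclidean unit balls.

With one free slot, (C) applies with $K=\log^jd$, since each term of an increment has at most two unclipped Gaussian factors. As $Kd/N=o(r)$, the first bound follows.

With two free slots, each function has subexponential norm $\lesssim\log^jd$. Apply Bernstein's inequality on an $n^{-3}$-net, which has $e^{O(d\log d)}$ points. The process is $O(d\log^jd)$-Lipschitz by Lemma 1, so the bound extends off the net. ∎

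Write $e=\theta_0/\|\theta_0\|^2$, $V=\theta_0^\perp$, $d'=d-1$, $\theta=\theta_0+\delta$ and $t=e\cdot\delta$. Consider a point $x=ae+z$ with $z\in V$. The terms of degrees $2,\dots,J$ in the Taylor expansion of its loss are $\tau_a(t,z\cdot\delta)$, where
$$\tau_a(t,u)=\sum_{j=2}^J\frac{b^{(j)}(a)}{j!}(at+u)^j .$$
Let $\mathcal P$ be the span of the monomials in $(t,u)$ of degrees $2,\dots,J$, with any fixed norm. Set $B=\int_{\mathbb R}\tau_a\,da$ and $\Pi_\lambda=\mathbb E_{a\sim N(0,\lambda^2)}\tau_a$.

**Lemma 3.** *The polynomial $B$ has the form $B_0(t)+B_2(t)u^2$. Moreover, there are $\kappa>0$ and a finite set $\mathcal A\subset\mathbb R$ such that every element of $\mathcal P$ within distance $\kappa$ of $B$, or of some $\Pi_\lambda$ with $\lambda\in[\gamma/2,2\gamma]$, is a combination of $(\tau_a)_{a\in\mathcal A}$ with bounded nonnegative coefficients.*

*Proof.* The coefficient of $t^{j-m}u^m$ in $B$ is a multiple of $\int a^{j-m}b^{(j)}(a)\,da$. For $m=1$ the integrand is odd. For $m\ge3$, integration by parts gives a multiple of $\int b^{(m)}=0$. Here we use that $b^{(i)}$ decays exponentially for $i\ge2$.

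Next, the $\tau_a$ span $\mathcal P$. A linear functional that vanishes on all of them gives an identity $\sum_jq_j(a)b^{(j)}(a)=0$, in which the coefficients of the polynomial $q_j$ are nonzero multiples of its values on the monomials of degree $j$. But $b^{(j)}$ is a polynomial of degree exactly $j$ in the sigmoid $b'$, and $b'$ is transcendental over $\mathbb R(a)$. So all $q_j$ vanish.

Consequently, a nonzero functional that is nonnegative on all $\tau_a$ is strictly positive on $B$ and on each $\Pi_\lambda$. These polynomials are therefore interior points of the convex cone generated by the $\tau_a$. Each lies in the interior of a simplex whose vertices are finite nonnegative combinations of the $\tau_a$. Compactness finishes the proof. ∎

Let $\mu$ be the uniform distribution on the sphere of radius $\sqrt{d'}$ in $V$.

**Lemma 4.** *Fix $\eta>0$. For every integer $K\ge1$ there is a random signed measure $\nu=\nu_+-\nu_-$ on $O(Kd^{p-1})$ points, each with marginal law $\mu$, such that:*

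1. *$\nu$ and $\mu$ agree on polynomials of degree at most $2p-1$;*
2. *$\nu_\pm$ are nonnegative, $\nu_-$ has mass at most $\eta$, and $\int zz^\top d\nu_-\preceq\eta I$;*
3. *for $m\le J$ and each $\delta$, $\ \mathbb E\big\|\nabla_\delta\int(z\cdot\delta)^m\,d(\nu-\mu)\big\|^2\lesssim\|\delta\|^{2m-2}d^{2-p}/K$.*

*Proof.* By [1], $M$ uniform signs can be made $(2p-1)$-wise independent on a sample space of size $O(M^{p-1})$. We may also take their law to be invariant under global negation. Use $M=\ell d'$ such signs to form $\xi_1,\dots,\xi_\ell\in V$, and put $z_\ell=\ell^{-1/2}\sum_i\xi_i$.

The moment $\mathbb E(z_\ell\cdot v)^{2p-2}$ is the same as for fully independent signs, so it is at most the Gaussian moment. Under full independence the cumulant of order $2i$ scales as $\ell^{1-i}$. Hence this moment is a polynomial in $1/\ell$ of degree at most $p-2$, and its constant term is the Gaussian moment.

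Extrapolate to $1/\ell=0$ from $\ell\in\{1,\dots,p-2\}\cup\{\ell_0\}$. The Lagrange coefficients satisfy $\lambda_\ell=O(1/\ell_0)$ for $\ell\ne\ell_0$, and $\lambda_{\ell_0}=1+O(1/\ell_0)$.

Weight the law of $z_\ell$ by $\|z\|^{2p-2}/\mathbb E\|g_V\|^{2p-2}$, where $g_V$ is standard Gaussian on $V$. Push it radially onto the sphere, and call the result $\nu_\ell$. Then
$$\int(z\cdot v)^{2p-2}d\nu_\ell\le\int(z\cdot v)^{2p-2}d\mu\lesssim\|v\|^{2p-2}.\tag{1}$$
Averaging over $v$ shows that $\nu_\ell$ has mass at most $1$. Hölder's inequality then bounds its second moment matrix by $CI$.

The measure $\nu^\circ=\sum_\ell\lambda_\ell\nu_\ell$ agrees with $\mu$ on homogeneous polynomials of degree $2p-2$. Multiplying by powers of $\|z\|^2/d'$ gives the lower even degrees, and symmetry gives the odd degrees. Let $\nu$ be the average of $K$ independent uniform rotations of $\nu^\circ$. Parts 1 and 2 hold when $\ell_0$ is a large constant.

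For part 3, take a unit vector $\delta\in V$ and write $\omega=z\cdot z'/d'$. For one rotation, the vector $\int(z\cdot\delta)^{m-1}z\,d\nu$ has mean $\int(z\cdot\delta)^{m-1}z\,d\mu$. Its total variance is
$$d'\iint f(\omega)\,(d\nu^\circ d\nu^\circ-d\mu\,d\mu),\qquad f(\omega)=\omega\,\mathbb E_v(z\cdot v)^{m-1}(z'\cdot v)^{m-1},$$
where $v$ is a uniform unit vector in $V$. Comparison with a Gaussian $v$ shows that $f$ is a polynomial with bounded coefficients. Powers of $\omega$ up to $2p-1$ cancel by part 1. Higher powers are at most $\omega^{2p-2}$ in absolute value, and so contribute $O(d^{1-p})$ to the integral by (1). Averaging $K$ rotations divides the variance by $K$. ∎

*Proof of Theorem 2.* If $\beta=0$, keep $k$ random points, each with weight $n/k$. Lemma 1 gives $\operatorname{gap}\lesssim\sqrt{d/k}$ on $\mathbb B$ and $\operatorname{gap}\lesssim\sqrt d$ everywhere. This proves part 1. By (S) it also proves part 2, simultaneously for all $R$.

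Now let $\beta>0$, and choose $J$ so large that $\sqrt d\,(\rho\log d)^J\lesssim r\rho^p$. We construct a dataset whose loss approximates $L_S/N$, and multiply its weights by $N$ at the end.

**Step 1: the target.** The terms of degrees $2,\dots,J$ of $L_S/N$ at $\theta_0$ are
$$\int\Pi(t,z\cdot\delta)\,d\mu(z)+\sum_{j=2}^J\frac{T_j(\delta^{\otimes j})}{j!}.\tag{2}$$
Here $\Pi$ is $\Pi_{\|\theta_0\|}$ with the terms containing $u^m$ multiplied by $\mathbb E\|g_V\|^m/d'^{m/2}=1+o(1)$. We will realize
$$\int\Pi(t,z\cdot\delta)\,d\nu(z)+\sum_{j=2}^p\frac{T_j(\delta^{\otimes j})}{j!},\tag{3}$$
where $\nu$ comes from Lemma 4 with $K=\lfloor ck/d^{p-1}\rfloor$.

Fix a small constant $h>0$ such that $\Pi'=\Pi-hB-h(\|\theta_0\|^2t^2+u^2)$ is within $\kappa$ of $\Pi_{\|\theta_0\|}$. Let $\delta_V$ be the projection of $\delta$ onto $V$. By Lemma 3 and Lemma 4(1), expression (3) equals
$$\int\Pi'\,d\nu_+\;+\;\Big[Q+h\big(B_0(t)+B_2(t)\|\delta_V\|^2\big)\Big]\;+\;h\|\delta\|^2,\tag{4}$$
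where
$$Q=\sum_{j=2}^p\frac{T_j(\delta^{\otimes j})}{j!}-\int\Pi'\,d\nu_- .$$

**Step 2: decomposing $Q$.** We claim that $Q=\sum_lQ_l(t,z_l\cdot\delta)$, with $O(Kd^{p-1})$ terms $Q_l\in\mathcal P$ and $z_l\in V$, such that the numbers $c_l=\|Q_l\|/\kappa$ satisfy
$$\sum_lc_l\le h/2,\qquad\sum_lc_lz_lz_l^\top\preceq(h/2)I.\tag{5}$$
For small $\eta$, the integral against $\nu_-$ uses at most half of this budget.

To treat $T_j$, expand $\delta=t\theta_0+\delta_V$. This gives terms $t^{j-m}T_j(\theta_0^{\otimes(j-m)},\delta_V^{\otimes m})$. Whp $|\theta_0|_S\lesssim1$. For $m\le1$, Lemma 2 therefore gives a single term with $\|z_l\|\le1$ and $c_l\lesssim r$.

For $m\ge2$, draw independent uniformly random orthonormal bases $u^1,\dots,u^{m-1}$ of $V$. All basis vectors have $|u|_S\le1$, except with negligible probability; in that case the procedure returns the empty set. For $I=(i_1,\dots,i_{m-2})$, let $M_I$ be the restriction to $V$ of
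$$T_j(\theta_0^{\otimes(j-m)},u^1_{i_1},\dots,u^{m-2}_{i_{m-2}},\cdot,\cdot).$$
By Lemma 2, $\|M_I\|\le\Lambda:=r\log^Cd$. Expanding in the bases gives
$$T_j(\theta_0^{\otimes(j-m)},\delta_V^{\otimes m})=\Lambda d^{-m/2}\sum_{i_1,\dots,i_{m-1}}\ \prod_{l=1}^m(v_l\cdot\delta),$$
where $v_l=\sqrt d\,u^l_{i_l}$ for $l<m$ and $v_m=\sqrt d\,M_Iu^{m-1}_{i_{m-1}}/\Lambda$.

For each $l$, the average of $v_lv_l^\top$ over the indices is $\preceq2I$. Polarization writes each product as a bounded combination of the powers $(z\cdot\delta)^m$ with $z=\pm v_1\pm\dots\pm v_m$. We obtain $O(d^{m-1})$ terms. Their contribution to both sums in (5) is
$$\lesssim\Lambda d^{m/2-1}=\sqrt{d^{m-1}/n}\,\log^Cd=o(1),$$
because $m\le p<\alpha+1$. This proves the claim.

**Step 3: positive weights.** By Lemma 3, the first term of (4) is realized by points $ae+z$ with nonnegative weights, where $a\in\mathcal A$ and $z$ is in the support of $\nu_+$. Likewise each $(Q_l+c_lB)(t,z_l\cdot\delta)$ is realized with total weight $O(c_l)$.

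By (5), what remains of the bracket in (4) is $h'B_0(t)+B_2(t)\,\delta^\top M\delta$, where $h'\in[h/2,h]$ and $M$ is an operator on $V$ with $0\preceq M\preceq hI$. For a fresh random orthonormal basis $(u_i)$ of $V$, this equals
$$\frac{h'}{d'}\sum_{i=1}^{d'}B(t,z_i'\cdot\delta),\qquad z_i'=\sqrt{d'/h'}\,M^{1/2}u_i,$$
which Lemma 3 also realizes. Give all these points label $1/2$. Their norms are $O(\sqrt d)$ and their total weight is $O(1)$.

Finally, add a small block of strength $h$. It supplies $h\|\delta\|^2$, together with the linear term that matches $\nabla L_S(\theta_0)/N$. Take its points so small that, on $\mathbb B$, its gradient is within $r\rho^p$ of the limit and its Hessian is $\succeq hI$. In total we have used $O(Kd^{p-1})\le k/2$ points.

**Step 4: the error.** Let $\delta$ be independent of the random rotations and bases, with $|\delta|_S\lesssim\rho$. The gradient mismatch at $\theta_0+\delta$ has three sources besides the small block.

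- The terms $T_j$ with $j>p$ occur in (2) but not in (3). They contribute $O(r\rho^p)$ by Lemma 2.
- The difference $\int\Pi\,d(\nu-\mu)$ involves only powers $u^m$ with $m\ge2p$. By Lemma 4(3), and Euler's identity for the terms in which $t$ is differentiated, its gradient has root mean square $O(\rho^{2p-1}\sqrt{d/k})$.
- The Taylor remainders are $\lesssim\sqrt d\max|x\cdot\delta|^J$. The maximum is over the real points and the synthetic points outside the small block.

To bound the last item, note that each such synthetic point is a bounded vector plus $O(1)$ vectors of the form $\sqrt d\,Au$. Here $\|A\|\lesssim1$, and $u$ is a uniform unit vector of $V$ independent of $(A,\delta)$. So the maximum is $O(\rho\log d)$ outside an event of negligible probability, and the remainders are $O(r\rho^p)$ by the choice of $J$.

**Step 5: conclusion.** Since $\theta_0$ is independent of $S$, whp $|\theta^*-\theta_0|_S\lesssim r$. It remains to check that $|\theta-\theta^*|_S\lesssim\rho$ in each part of the theorem.

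For the random $\theta$ of Definition 2, this fails with negligible probability. Negligible events do not affect the mean error, since $\operatorname{gap}(\theta)\lesssim\sqrt d+\|\theta\|$ everywhere. Adding the two halves and applying Markov's inequality proves part 1.

For part 2 we use the standard leave-one-out argument. Let $\theta=\theta^R(\mathcal D_{\rm orig})$. Let $\theta^{(i)}$ be the minimizer with point $i$ deleted, or $\theta^*$ if there is no unique minimizer. By independence, whp $|x_i\cdot(\theta^{(i)}-\theta^*)|\le\|\theta^{(i)}-\theta^*\|\log d$ for all $i$. If $\|\theta-\theta^*\|\le\rho$, then (S) and Lemma 1 give $\|\theta^{(i)}-\theta\|\lesssim\sqrt d/n$. Hence
$$|x_i\cdot(\theta-\theta^*)|\lesssim\rho\log d+d/n,$$
as required. Step 4 and Markov's inequality give $\operatorname{gap}(\theta)\lesssim\varepsilon_p$. The function $L_{\rm dist}+R$ is $hn$-strongly convex on $\mathbb B$ and has a subgradient of norm $n\operatorname{gap}(\theta)$ at $\theta$. Now apply (S). ∎

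## B Proofs Deferred from Section 4.2

Let $F=(L_{\rm dist}-L_{\rm orig})/n$. For a function $f$, write $f_s(\theta)=\mathbb Ef(\theta+\sqrt{s/d}\,g)$. Fix a small constant $c_0$. Let $\chi$ be a smooth probability density supported in $(c_0\rho^2/2,\,c_0\rho^2)$, obtained by rescaling a fixed bump function, so that $|\chi^{(i)}|\lesssim\rho^{-2i-2}$. Define the tensor
$$A_q[f]=\int\chi(s)\,\nabla^qf_s(\theta^*)\,ds .$$
Bessel's inequality for Hermite polynomials of degree $q-1$ gives
$$\mathbb E\|\nabla F(\theta^*+\sqrt{s/d}\,g)\|^2\ge\frac{(s/d)^{q-1}}{(q-1)!}\|\nabla^qF_s(\theta^*)\|_F^2 .$$
Averaging over $s$, we get
$$\mathcal E_\rho\gtrsim(\rho/\sqrt d)^{q-1}\|A_q[F]\|_F.\tag{6}$$

The map $A_q$ sends $\varphi(u\cdot\theta)$ to a multiple of $u^{\otimes q}$. For $q\ge3$ it annihilates quadratics, so $A_q[L_{\rm dist}]$ lies in
$$\mathcal R_k=\Big\{\sum_{j\le k}\lambda_ju_j^{\otimes q}:\lambda_j\in\mathbb R,\ u_j\in\mathbb R^d\Big\}.$$
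For the real data, put $a_i=x_i\cdot\theta^*$ and let $Z\sim N(0,1)$. For $q\ge2$,
$$A_q[L_{\rm orig}]=\sum_i\tilde c_i\,x_i^{\otimes q},\qquad\tilde c_i=\int\chi(s)\,\mathbb E\,b^{(q)}\big(a_i+\sqrt{s/d}\,\|x_i\|Z\big)\,ds.\tag{7}$$
Whp, $\tilde c_i=b^{(q)}(a_i)+O(\sqrt{c_0})$ for all $i$.

We isolate a part of (7) that is conditionally Gaussian. Choose mutually orthogonal subspaces $V_1,\dots,V_q$ of $(\theta^*)^\perp$, each of dimension $\lfloor(d-1)/q\rfloor$. Let $z_i^l$ be the projection of $x_i$ onto $V_l$, and let $\pi$ be the projection onto $V_1\otimes\dots\otimes V_q$. Define $c_i$ as $\tilde c_i$ with $\|x_i\|$ replaced by $\sqrt d$, so that $c_i$ depends only on $a_i$. Put
$$Y=\sum_ic_i\,z_i^1\otimes\dots\otimes z_i^q .$$
The summands of $Y$ and of $\pi A_q[L_{\rm orig}]-Y$ are independent, and they are centered by the symmetry $z_i^1\mapsto-z_i^1$. Also $|c_i-\tilde c_i|\lesssim|\|x_i\|/\sqrt d-1|$. Therefore
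$$\mathbb E\|Y\|_F^2\lesssim nd^q,\qquad\mathbb E\|\pi A_q[L_{\rm orig}]-Y\|_F^2\lesssim nd^{q-1}.\tag{8}$$

**Lemma 5.** *Let $q\ge2$ and $m=\min\{n,d^{q-1}\}$. There is an event $\Omega$ of probability at least $0.999$ with the following property. For every fixed $I\subset[n]$ with $|I|\le n/2$, every tensor $U$ depending only on $(x_i)_{i\in I}$, and every small $\epsilon>0$,*
$$\mathbb P\big(\Omega,\ \|Y-U\|_F\le\epsilon\sqrt{nd^q}\big)\le(C\epsilon)^{cmd}.$$

*Proof.* Let $W_i=c_i\,z_i^1\otimes\dots\otimes z_i^{q-1}$. Let $\Omega$ be the event that at least $3n/4$ indices have $\|W_i\|^2\ge cd^{q-1}$, and that
$$\sum_{i,i'}\langle W_i,W_{i'}\rangle^2\le Cn^2d^{2q-2}/m .$$
The first condition holds whp, because $b^{(q)}$ has finitely many zeros and $c_0$ is small. The second follows from Markov's inequality, since the sum has expectation $\lesssim nd^{2q-2}+n^2d^{q-1}$.

Let $W$ be the matrix with rows $(W_i)_{i\notin I}$, and let $\Gamma=WW^\top$. On $\Omega$ we have
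$$\operatorname{tr}\Gamma\gtrsim nd^{q-1},\qquad \operatorname{tr}\Gamma^2\lesssim n^2d^{2q-2}/m,\qquad \operatorname{rank}\Gamma\le m.$$
The eigenvalues of size at least $\operatorname{tr}\Gamma/(2m)$ carry at least half of the trace. By Cauchy–Schwarz there are $\gtrsim m$ of them.

Condition on everything except $(z_i^q)_{i\notin I}$. Then $Y-U=W^\top X-U'$, where $X$ is a standard Gaussian matrix and $U'$ is fixed. Project onto the singular directions just found, whose singular values are $\gtrsim\sqrt{nd^{q-1}/m}$. The event forces a standard Gaussian vector of dimension $\asymp md$ into a fixed ball of radius $C\epsilon\sqrt{md}$. Bounding this probability by the volume of the ball times the maximal density gives the claim. ∎

**Lemma 6.** *For fixed $\epsilon>0$, the intersection of $\pi\mathcal R_k$ with the unit ball has an $\epsilon$-net of size at most $\exp(C(\epsilon)kd)$.*

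*Proof.* Take $M$ points of this set that are $\epsilon$-separated. Consider the test $U\mapsto\operatorname{sign}(\langle G,U\rangle+Z)$, with $G$ and $Z$ standard Gaussian. It distinguishes a given pair with probability at least $\epsilon/7$, because the angle between $(U,1)$ and $(U',1)$ is at least $\epsilon/2$. Put $P=k(d+1)$. By a union bound, some collection of $H=P+\lceil14\epsilon^{-1}\log M\rceil$ tests distinguishes all pairs.

Each test is the sign of a polynomial of degree at most $q+1$ in the $P$ parameters $(\lambda_j,u_j)$. Warren's theorem [22] says that $H\ge P$ such polynomials have at most $(4e(q+1)H/P)^P$ strict sign patterns. Thus $y=(\log M)/P$ satisfies $y\le\log(C+Cy/\epsilon)$, which bounds $y$. ∎

*Proof of Theorem 3.* **The first term.** Take $q=p+1$, so that $m=\min\{n,d^p\}$. By (8), we may assume $\|Y\|_F\le C\sqrt{nd^q}$. Fix $\epsilon$ so small that Lemma 5, with $I=\emptyset$ and radius $2\epsilon\sqrt{nd^q}$, gives probability at most $e^{-cmd}$.

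Since $\pi\mathcal R_k$ is a cone, Lemma 6 covers its elements of norm at most $(C+1)\sqrt{nd^q}$ by $e^{O(kd)}$ balls of radius $\epsilon\sqrt{nd^q}$. If $k/m$ is below a small constant, a union bound shows that on $\Omega$, whp, $Y$ is at distance at least $\epsilon\sqrt{nd^q}$ from $\pi\mathcal R_k$. By (8), $\|A_{p+1}[F]\|_F\gtrsim\sqrt{d^{p+1}/n}$ for every admissible $L_{\rm dist}$. Now (6) gives $\mathcal E_\rho\gtrsim\rho^pr$.

**The second term.** Take $q=2p$ and view tensors as $d^p\times d^p$ matrices. The trace of $\nabla^{2p}f$ is the iterated Laplacian $\Delta^pf$.

We first estimate the tensor of the real data. The Fourier transform of $b''$ is $\pi\omega/\sinh\pi\omega$, where $\pi$ here denotes the number. So
$$|\mathbb E\,b^{(2p)}(\gamma Z)|=\frac1{2\pi}\int\omega^{2p-2}\frac{\pi\omega}{\sinh\pi\omega}e^{-\gamma^2\omega^2/2}\,d\omega>0 .$$
For small $c_0$, (7) and the law of large numbers give, whp,
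$$|\operatorname{tr}A_{2p}[L_{\rm orig}/n]|\gtrsim d^p.\tag{9}$$
By Markov's inequality, with probability at least $0.999$,
$$\|A_{2p}[L_{\rm orig}/n]\|_F^2\lesssim n^{-2}\sum_{i,i'}(x_i\cdot x_{i'})^{2p}\lesssim\frac{d^{2p}}{\min\{n,d^p\}}.\tag{10}$$

Next, we show that an accurate distillation must have almost the same trace. Let $\psi(s)=F_s(\theta^*)$. The heat equation gives $\Delta^pF_s(\theta^*)=(2d)^p\psi^{(p)}(s)$. Differentiating the definition of $\psi$ and using Cauchy–Schwarz gives
$$|\psi'(s)|\le\frac1{2\sqrt s}\big(\mathbb E\|\nabla F(\theta^*+\sqrt{s/d}\,g)\|^2\big)^{1/2}.$$
Integrating by parts $p-1$ times,
$$|\operatorname{tr}A_{2p}[F]|=(2d)^p\Big|\int\chi^{(p-1)}\psi'\,ds\Big|\lesssim d^p\rho^{1-2p}\,\mathcal E_\rho .$$

If $\mathcal E_\rho\ge c\rho^{2p-1}$, we are done because $k\ge d$. Otherwise (9) shows that $|\operatorname{tr}A_{2p}[L_{\rm dist}/n]|\gtrsim d^p$. This matrix has rank at most $k$, so its Frobenius norm is $\gtrsim d^p/\sqrt k$. Since $k\le c\min\{n,d^p\}$, (10) gives $\|A_{2p}[F]\|_F\gtrsim d^p/\sqrt k$. Now (6) gives $\mathcal E_\rho\gtrsim\rho^{2p-1}\sqrt{d/k}$. ∎

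*Proof of Theorem 1.* For $p\ge2$, combine Theorems 2 and 3. Now let $k\le d/2$. The empty dataset has $\mathcal E_\rho\lesssim\rho+r\lesssim\rho$ by Lemma 1. Conversely, $A_2[L_{\rm orig}/n]\succeq cI$ by Lemma 1 and convexity, while $A_2[L_{\rm dist}]$ has rank at most $d/2$. So $\|A_2[F]\|_F\gtrsim\sqrt d$, and (6) gives $\mathcal E_\rho\gtrsim\rho$. ∎

*Proof of Corollary 4.* Let $\mathcal D_{\rm dist}$ be an $(\varepsilon,\rho)$-CD of size $k$. We may assume $\varepsilon\le\rho/3$, since $\varepsilon_p\le2\rho$.

For $\|\theta-\theta^*\|\le\rho$, let $\mathcal D_\theta$ be a small block of strength $1$ with gradient $-\nabla L_{\rm orig}(\theta)$ at $\theta$, using the same $\lambda$ for all $\theta$. Then $\theta(\mathcal D_{\rm orig}\cup\mathcal D_\theta)=\theta$. The map $\Phi(\theta)=\theta(\mathcal D_{\rm dist}\cup\mathcal D_\theta)$ is within $\varepsilon$ of the identity. It is bounded and has a closed graph, so it is continuous. By Brouwer's theorem, its image contains the ball of radius $2\rho/3$ about $\theta^*$. Since $\nabla(L_{\rm orig}+L_{\mathcal D_\theta})$ is $O(n)$-Lipschitz, $\operatorname{gap}\lesssim\varepsilon$ on this ball.

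Write $L_{\rm dist}=\sum_j\varphi_j(u_j\cdot(\theta-\theta^*))$, with unit vectors $u_j$ and convex $\varphi_j$. Comparing gradients at $\theta^*\pm\frac23\rho u_j$ and using convexity of every summand shows that each $\varphi_j'$ varies by $O(n)$ on $[-2\rho/3,2\rho/3]$. Extend each $\varphi_j$ linearly outside this interval. The new function agrees with $L_{\rm dist}$ on the ball and has gap $O(k)$ everywhere. It therefore has $\mathcal E_{\rho/3}\lesssim\varepsilon+ke^{-cd}$, and Theorem 3 gives $\varepsilon\gtrsim\varepsilon_p$.

For the second statement, take $\rho=1$ and an integer $p>\alpha$. Then $\varepsilon\gtrsim\sqrt{d/k}$ whenever $d\le k\le cn$, and smaller datasets can be padded to size $d$. This gives $k\gtrsim\min\{n,d/\varepsilon^2\}$. For the upper bound, use the subsample from the case $\beta=0$ of Theorem 2, or all of $\mathcal D_{\rm orig}$ if $Cd/\varepsilon^2>n$. ∎

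*Proof of Theorem 5.* Take $q=p$, so that $m=d^{p-1}$. If the subset has index set $I$, then $\pi A_p[L_{\rm dist}]$ lies in a subspace of dimension at most $k$ that depends only on $(x_i)_{i\in I}$. As above, assume $\|Y\|_F\le C\sqrt{nd^p}$. Cover the relevant ball of this subspace by $(C/\epsilon)^k$ balls of radius $\epsilon\sqrt{nd^p}$.

There are at most $n^k\le e^{d^p}$ index sets. By Lemma 5, the probability that $\Omega$ holds and one of these subspaces comes within $\epsilon\sqrt{nd^p}$ of $Y$ is at most
$$e^{d^p}(C/\epsilon)^k(C\epsilon)^{cd^p}.$$
This tends to $0$ for a small constant $\epsilon$, because $k=o(d^p)$. By (8), $\|A_p[F]\|_F\gtrsim\sqrt{d^p/n}$ for every such subset. Then (6) gives $\mathcal E_\rho\gtrsim\rho^{p-1}r$. ∎
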